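# Online tracking of generalized Nash equilibria under Gaussian network drift

Claude

*Autonomous unpublished manuscript*

**Sharp error bounds without regularization for strongly monotone games with polyhedral constraints**

## Abstract

A market on a physical network can follow its generalized Nash equilibrium (GNE) by feeding a Kalman state estimate into one primal-dual step per time slot. The guarantee of Su et al. for this loop relies on regularization and does not vanish with the noise. We replace the regularizer by a sufficiently large price cap and analyze the loop with a small fixed step size. The game is strongly monotone and Lipschitz, with box and affine constraints, and no constraint qualification is imposed. Suppose the network disturbance is a nondegenerate Gaussian random walk with step size $\sigma\le1$ and fixed covariance shape, and the filter error has size $\zeta$. Once the filter has settled, the expected distance from the trades to the GNE at time $t$ is

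$$O\big(t^{-1}+\min\{\sigma^{2/3},\sigma^{1/3}t^{-1/2}\}+\sigma+\zeta\big).$$

In slots where the constraints are infeasible, the target is the equilibrium of the capped market. We also bound all higher moments and the price error. A one-prosumer market shows that the displayed bound is sharp for small noise and $t\le\sigma^{-2}$, and that no causal algorithm avoids its last two terms.

**Keywords:** Generalized Nash equilibrium, Online optimization, Measurement feedback, Kalman filter, Error bound, Degeneracy

## 1 Introduction

### 1.1 Background

In a resource sharing market, prosumers trade through a network whose operating limits move with uncontrolled loads. Su, Liu, Wang, Mei and Lu [1] proposed the ODT-GNE algorithm to track the GNE of such a market. The operator estimates the network state with a Kalman filter and adjusts constraint prices, and each prosumer takes one projected gradient step.

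Their main result [1, Theorem 3] bounds the expected primal-dual error by a transient term, a noise term, and

$$\frac{\alpha\phi}{1-\beta}\,\|\widetilde\lambda_t^*\|. \tag{1}$$

Here $\alpha$ is the step size, $\phi>0$ is the regularization weight, $\beta$ is a contraction factor and $\widetilde\lambda_t^*$ is the equilibrium multiplier. In their notation, $\beta^2=1-2\alpha M+\alpha^2L^2$ with $M\le\min\{\phi,L\}$, so $1-\beta\le\alpha\phi$. Thus (1) is at least $\|\widetilde\lambda_t^*\|$ for every admissible tuning, even without noise.

Setting $\phi=0$ raises a different difficulty. When a network limit and a trade limit become active together, the multiplier can jump, and the iteration is not a contraction. This paper determines how much these jumps cost under Gaussian drift.

### 1.2 Related works

#### 1.2.1 Distributed GNE seeking

Reference [2] proves linear convergence and tracking for equality constraints of full row rank. Reference [3] proves global convergence of an unregularized fixed-step primal-dual method for static games with affine constraints. For static linear programs, reference [4] shows that primal-dual methods are slowed by near-degeneracy rather than by degeneracy itself, and reference [5] studies identification for more general degenerate problems. The insight of [4] is the closest precursor of our deterministic argument.

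#### 1.2.2 Online algorithms via measurement feedback

References [6–8] track saddle points of a regularized Lagrangian, and their bounds involve the motion of those saddle points. Reference [9] needs no regularizer. It proves local input-to-state stability under strong regularity, which it obtains for games from linear independence of the active constraints. Reference [10] allows non-unique fixed points, but its bounds depend on the motion of a selected sequence of them. Reference [11] couples a Kalman filter with a centralized projected gradient method.

To our knowledge, no earlier result gives a price-based method an error proportional to the noise when the multipliers can jump.

### 1.3 Contributions

Our results concern strongly monotone Lipschitz games with box and affine constraints, a sufficiently large price cap, and a small fixed step size.

1. **Tracking without a regularization error.** Under nondegenerate Gaussian random-walk drift, Theorem 3 bounds every moment of the trade error, as well as the mean primal-dual error, at each time after the filter settles. The mean trade error falls to $O(\sigma+\zeta)$ after order $\sigma^{-4/3}$ slots. For quadratic costs, we also bound the excess over the Bayes-optimal estimator. No rank condition, Slater point or uniqueness of multipliers is needed.
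2. **Sharpness.** Theorem 4 matches the trade-error bound for every moment on a one-prosumer market, for small noise and $t\le\sigma^{-2}$.

The constants do not depend on the noise, the time or the initial point. They do involve Hoffman constants of the constraints, and may grow exponentially with the state dimension.

### 1.4 Organization

Section 2 describes the game and Section 3 the algorithm. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. The projection onto $\Omega$ is $[\cdot]_\Omega$, and $N_\Omega$ is its normal cone. The distance to the empty set is $+\infty$. We write $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$. The letter $C$ denotes constants that depend only on the game, the constraints, the step size and the cap. Constants $C_q$ may also depend on $q$.

## 2 Generalized Nash game with network constraints

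### 2.1 The sharing market

Prosumer $i\in\{1,\dots,n\}$ chooses a trade $x_i\in\mathcal X_i=[\underline x_i,\overline x_i]$, where $\underline x_i<\overline x_i$, and pays $f_i(x)$. Let $\mathcal X=\prod_i\mathcal X_i$ and $F(x)=\mathrm{col}\{\partial f_i/\partial x_i\}$. Given a disturbance $g\in\mathbb R^p$, the network state is $z=B''x+g$, and it must satisfy $B'z\le h$. Equivalently,

$$Bx\le b(g),\qquad B=B'B''\in\mathbb R^{m\times n},\qquad b(g)=h-B'g .$$

**Assumption A1.** $B\ne0$, and $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathcal X$, with $\mu>0$.

The market of [1] has $f_i=c_ix_i^2+d_ix_i-(p^0-a\sum_jx_j)x_i$ up to a constant, with $a,c_i>0$. Its $F$ is affine and satisfies A1 with $\mu=2\min_ic_i+a$.

As in [1], a *GNE* means an equilibrium with a common multiplier:

$$-F(x)-B^T\lambda\in N_{\mathcal X}(x),\qquad 0\le\lambda\perp b(g)-Bx\ge0. \tag{2}$$

### 2.2 Existence and uniqueness of the target

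A nondegenerate Gaussian disturbance makes the constraints infeasible with positive probability, so the target must be defined in that case too. Fix a cap $\bar\lambda$, and put $\Lambda=[0,\bar\lambda]^m$ and $\mathcal U=\mathcal X\times\Lambda$. Bounded dual sets are a standard device; see [6, 8]. Let $\mathcal U^*(g)$ be the set of $(x,\lambda)\in\mathcal U$ with

$$-F(x)-B^T\lambda\in N_{\mathcal X}(x),\qquad Bx-b(g)\in N_\Lambda(\lambda). \tag{3}$$

Let $\chi$ be the largest norm of the inverse of a nonsingular square submatrix of $B$.

**Assumption A2.** The cap and the step size satisfy

$$\bar\lambda\ge\chi\max_{x\in\mathcal X}\|F(x)\|,\qquad 0<\alpha<\frac{2\mu}{(L+2\|B\|)^2}.$$

**Proposition 1.** *Suppose A1 and A2 hold. For every $g$, the set $\mathcal U^*(g)$ is nonempty and compact, and its points share one primal component $x^*(g)$. If the constraints are feasible at $g$, then $\mathcal U^*(g)$ is the set of solutions of (2) with $\lambda\in\Lambda$. In particular, $x^*(g)$ is then the unique GNE.*

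*Proof.* The solutions of (3) are the fixed points of the continuous map $T_g:\mathcal U\to\mathcal U$ in (4) below. Brouwer's theorem gives existence, and compactness follows from continuity. For two solutions, monotonicity of the normal cones gives $\langle F(x)-F(x'),x-x'\rangle\le0$, so $x=x'$.

Suppose the constraints are feasible. The strongly monotone variational inequality for $F$ on the feasible polytope has a unique solution $\tilde x$ [12, Theorem 2.3.3], and every solution of (2) has $x=\tilde x$. The vector $-F(\tilde x)$ is a nonnegative combination of active rows of $B$ and outward normals of active trade limits. By Carathéodory's theorem, we may take these vectors linearly independent.

Let $I$ index the rows used and $J$ the trade limits used. The rows in $I$ remain independent when the columns in $J$ are deleted. So there is a nonsingular submatrix $B_{I,J'}$ with $J'\cap J=\emptyset$, and $B_{I,J'}^T\lambda_I=-F(\tilde x)_{J'}$. Hence (2) has a solution with $\|\lambda\|\le\bar\lambda$.

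Every solution of (2) with $\lambda\in\Lambda$ solves (3), so $x^*(g)=\tilde x$. Conversely, in (3) the inequality $\lambda_l>0$ forces $(B\tilde x-b(g))_l\ge0$. Since $\tilde x$ is feasible, (2) follows. □

## 3 Distributed GNE seeking algorithm

### 3.1 Offline iteration

For $u=(x,\lambda)\in\mathcal U$, define

$$T_gu=\Big([x-\alpha(F(x)+B^T\lambda)]_{\mathcal X},\ [\lambda+\alpha(Bx-b(g))]_\Lambda\Big). \tag{4}$$

This is the operator of [1] with $\phi=0$ and capped prices. In their market, prosumer $i$ needs only its own data, the clearing price and its network price $(B^T\lambda)_i$.

### 3.2 Online tracking

At time $t$ the state is $z_t=B''x_t+g_t$, where

$$g_t=g_{t-1}+\omega_{z,t},\qquad y_t=Hz_t+\omega_{y,t},$$

and $y_t$ is the measurement.

**Assumption A3.** The vectors $g_0\sim\mathcal N(\hat g_0,P_0)$, $\omega_{z,t}\sim\mathcal N(0,\Sigma_z)$ and $\omega_{y,t}\sim\mathcal N(0,\Sigma_y)$ are mutually independent. Both $\Sigma_z$ and $\Sigma_y$ are positive definite, and $H$ has full column rank.

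This is the noise model of [1], with the usual Gaussian prior for the filter.

**Algorithm 1.** Fix $u_0\in\mathcal U$ and set $u_1=T_{\hat g_0}u_0$. For $t=1,2,\dots$:

**S1.** The trade $x_t$ is carried out. The operator measures $y_t$ and computes

$$\begin{aligned}
K_t&=(P_{t-1}+\Sigma_z)H^T\big(H(P_{t-1}+\Sigma_z)H^T+\Sigma_y\big)^{-1},\\
P_t&=(I-K_tH)(P_{t-1}+\Sigma_z),\\
\hat g_t&=\hat g_{t-1}+K_t\big(y_t-H(B''x_t+\hat g_{t-1})\big),\qquad \hat z_t=B''x_t+\hat g_t .
\end{aligned}$$

**S2.** The operator sets $\lambda_{t+1}=[\lambda_t+\alpha(B'\hat z_t-h)]_\Lambda$.

**S3.** Prosumer $i$ sets $x_{i,t+1}=[x_{i,t}-\alpha(F_i(x_t)+(B^T\lambda_t)_i)]_{\mathcal X_i}$.

Thus $u_{t+1}=T_{\hat g_t}u_t$, and S1 is the filter of [1] written in terms of $g$. The filter uses only $y_t-HB''x_t=Hg_t+\omega_{y,t}$, so $\hat g_t$ does not depend on the trades.

Let $\mathcal Y_t$ be the $\sigma$-field of $y_1,\dots,y_t$. We use three standard facts [13]:

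- The error $e_t=g_t-\hat g_t$ has law $\mathcal N(0,P_t)$ and is independent of $\mathcal Y_t$.
- The increments $\hat g_t-\hat g_{t-1}$ are independent, with law $\mathcal N(0,\Sigma_z+P_{t-1}-P_t)$.
- The matrices $P_t$ converge to a steady state $P_\infty$.

Define

$$\sigma^2=\operatorname{tr}\Sigma_z,\qquad \kappa=\sigma/\sqrt{\lambda_{\min}(\Sigma_z)},\qquad \zeta_t^2=\operatorname{tr}P_t .$$

The *settling time* $t_0$ is the least nonnegative integer such that $-\frac12\Sigma_z\preceq P_{s-1}-P_s\preceq\frac12\Sigma_z$ for all $s>t_0$. It is finite, and it is zero if $P_0=P_\infty$. It does not change when $P_0$, $\Sigma_y$ and $\Sigma_z$ are scaled together.

## 4 Convergence analysis

The analysis has three steps.

- **Offline error.** The map $T_g$ contracts toward $\mathcal U^*(g)$ within a radius set by finitely many hyperplanes in disturbance space.
- **Online error.** On every input path, the trade error is controlled by the recent oscillation of the input. It is smaller away from the hyperplanes.
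- **Gaussian averaging.** A Gaussian input is rarely close to a hyperplane.

We repeatedly use Hoffman's bound [14]: for each matrix $M$ there is $C_M$ such that

$$\operatorname{dist}(x,\{x':Mx'\le c\})\le C_M\|[Mx-c]_+\|$$

for all $x$ and all $c$ for which the set is nonempty.

### 4.1 Error of the offline iteration

For $w=(\xi,\eta)\in\mathbb R^n\times\mathbb R^m$, put $\|w\|_S^2=\|w\|^2+2\alpha\langle\eta,B\xi\rangle$. A2 and $\mu\le L$ give $\alpha\|B\|\le1/4$, so this is a norm with $\frac34\|w\|^2\le\|w\|_S^2\le\frac54\|w\|^2$. Cross terms of this kind appear in [3, 15]. Let $D(u,g)$ be the distance from $u$ to $\mathcal U^*(g)$ in this norm.

**Lemma 1.** *Suppose A1 and A2 hold, and let $\gamma=1-\alpha(L+2\|B\|)^2/(2\mu)\in(0,1)$. For $u,u'\in\mathcal U$, the differences $w=u-u'$ and $w^+=T_gu-T_gu'$ satisfy*

$$\|w^+\|_S^2\le\|w\|_S^2-\gamma\|w^+-w\|^2 .$$

*Proof.* Write $w=(\xi,\eta)$, $w^+=(\xi^+,\eta^+)$ and $w^+-w=(\Delta\xi,\Delta\eta)$. Firm nonexpansiveness of the projection gives

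$$\|w^+\|^2-\|w\|^2+\|w^+-w\|^2\le-2\alpha\big[\langle F(x)-F(x'),\xi^+\rangle+\langle\eta,B\xi^+\rangle-\langle\eta^+,B\xi\rangle\big].$$

The first inner product is at least $\mu\|\xi\|^2-L\|\xi\|\|\Delta\xi\|$. The other two terms together equal

$$\langle\eta^+,B\xi^+\rangle-\langle\eta,B\xi\rangle-\langle\Delta\eta,B(2\xi+\Delta\xi)\rangle .$$

Hence $\|w^+\|_S^2-\|w\|_S^2+\|w^+-w\|^2$ is at most

$$-2\alpha\mu\|\xi\|^2+2\alpha\|\xi\|\big(L\|\Delta\xi\|+2\|B\|\|\Delta\eta\|\big)+2\alpha\|B\|\|\Delta\xi\|\|\Delta\eta\| .$$

Maximizing over $\|\xi\|$ bounds this by $\alpha\big(\frac{L^2+4\|B\|^2}{2\mu}+\|B\|\big)\|w^+-w\|^2$. Since $\mu\le L$, the coefficient is at most $1-\gamma$. □

Let $G=\mathrm{col}\{B,I_n\}$. We say that $v=(\lambda,\nu)\in\Lambda\times\mathbb R^n$ *supports* $x\in\mathcal X$ at $g$ if

$$Bx-b(g)\in N_\Lambda(\lambda),\qquad \nu\in N_{\mathcal X}(x).$$

Thus $(x,\lambda)\in\mathcal U^*(g)$ exactly when some $v=(\lambda,\nu)$ supports $x$ and $F(x)+G^Tv=0$. The next lemma is in the spirit of right-hand-side sensitivity in linear programming [16].

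**Lemma 2.** *Suppose A1 and A2 hold. If $v=(\lambda,\nu)$ supports $x$ at $g$, then*

$$D((x,\lambda),g)\le C\|F(x)+G^Tv\| .$$

*Proof.* Let $r=\|F(x)+G^Tv\|$ and $x^*=x^*(g)$. Choose $v^*$ supporting $x^*$ with $F(x^*)+G^Tv^*=0$. Monotonicity of one-dimensional normal cones gives

$$(v-v^*)_l\,(G(x-x^*))_l\ge0\quad\text{for every }l. \tag{5}$$

Summing over $l$ and using A1 gives $\|x-x^*\|\le r/\mu$. Therefore $\|G^T(v-v^*)\|\le(1+L/\mu)r$.

Consider the linear system in $v'$ that requires $G^Tv'=G^Tv^*$ and places each $v'_l$ between $v_l$ and $v_l^*$. Its matrix is fixed, $v^*$ solves it, and $v$ violates it by at most $Cr$. By Hoffman's bound it has a solution $v'=(\lambda',\nu')$ with $\|v'-v\|\le Cr$.

The numbers $(v'-v^*)_l(G(x-x^*))_l$ are nonnegative by (5), and they sum to zero. So for each $l$, either $v_l'=v_l^*$ or $(Gx)_l=(Gx^*)_l$. In the second case, both $v_l$ and $v_l^*$ satisfy the $l$-th support condition at $x^*$. The values satisfying that condition form an interval, so $v_l'$ satisfies it too. Thus $v'$ supports $x^*$, and $(x^*,\lambda')\in\mathcal U^*(g)$. □

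The points supported by a given $v$ at $g$ are described by the following conditions:

- $(Bx-b(g))_l$ is $\le0$, $=0$ or $\ge0$, according as $\lambda_l=0$, $0<\lambda_l<\bar\lambda$ or $\lambda_l=\bar\lambda$.
- $x_i=\underline x_i$, $x_i\in\mathcal X_i$ or $x_i=\overline x_i$, according as $\nu_i<0$, $\nu_i=0$ or $\nu_i>0$.

They form one of $3^{m+n}$ polyhedra $\mathcal X^j(g)$, and we call $j$ the *pattern* of $v$. The set $Q_j=\{g:\mathcal X^j(g)\neq\emptyset\}$ is the projection of a polyhedron, hence a polyhedron.

Describe each nonempty $Q_j$ by finitely many inequalities with nonzero normals. Call their boundary hyperplanes *walls*, and let $\mathcal W$ be the finite set of walls. Define

$$\delta(g)=\min\Big\{1,\min_{W\in\mathcal W,\ g\notin W}\operatorname{dist}(g,W)\Big\},\qquad \delta_0(g)=\min\Big\{1,\min_{W\in\mathcal W}\operatorname{dist}(g,W)\Big\}.$$

Note that $\delta(g)>0$ even when $g$ lies on a wall.

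**Lemma 3.** *Suppose A1 and A2 hold. For all $u\in\mathcal U$ and $g,g'\in\mathbb R^p$:*

1. $\min\{D(u,g),\delta(g)\}\le C\|T_gu-u\|$.
2. *If $\|g'-g\|<\delta_0(g)$, then $D(u,g')\le D(u,g)+C\|g'-g\|$.*
3. $\|x^*(g')-x^*(g)\|\le C\|g'-g\|$.

Part 3 is a form of Yen's theorem [17]; we include the short proof.

*Proof.* Let $(x^+,\lambda^+)=T_gu$ and $r=\|T_gu-u\|$. The projections in (4) give

$$\nu:=\frac{x-x^+}{\alpha}-F(x)-B^T\lambda\in N_{\mathcal X}(x^+),\qquad \frac{\lambda-\lambda^+}{\alpha}+Bx-b(g)\in N_\Lambda(\lambda^+).$$

Let $j$ be the pattern of $v=(\lambda^+,\nu)$. Then $\|F(x^+)+G^Tv\|\le Cr$, and $x^+$ violates the inequalities of $\mathcal X^j(g)$ by at most $Cr$. There are three cases.

- If $g\in Q_j$, Hoffman's bound gives $x'\in\mathcal X^j(g)$ with $\|x'-x^+\|\le Cr$. Lemma 2, applied to $x'$ and $v$, yields $D(u,g)\le Cr$.
- If $g\notin Q_j\ne\emptyset$, a wall not containing $g$ separates $g$ from $Q_j$. Hoffman's bound in the variables $(x,g)$ gives $\delta(g)\le\operatorname{dist}(g,Q_j)\le Cr$.
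- If $Q_j=\emptyset$, the least total violation over all $(x,g)$ is the attained value of a linear program, hence a positive constant. So $\delta(g)\le1\le Cr$.

This proves part 1.

Now take $(x,\lambda)\in\mathcal U^*(g)$, with associated vector $v$ of pattern $j$, so that $g\in Q_j$. If $g'\in Q_j$, Hoffman's bound gives a point of $\mathcal X^j(g')$ within $C\|g'-g\|$ of $x$. Lemma 2 at $g'$ then gives

$$D((x,\lambda),g')\le C\|g'-g\|. \tag{6}$$

If $\|g'-g\|<\delta_0(g)$, the segment from $g$ to $g'$ meets no wall, so $g'\in Q_j$. This proves part 2.

For part 3, cut the segment from $g$ to $g'$ wherever it meets a wall that does not contain it. Any $Q_j$ containing the midpoint of a piece contains the whole closed piece. Apply (6) from each midpoint to the two endpoints of its piece, and sum. □

Error bounds classically give local linear convergence [18]. Nonexpansiveness extends this to a global inequality.

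**Lemma 4.** *Suppose A1 and A2 hold. There is $\theta\in(0,1)$ such that, for all $u\in\mathcal U$ and all $g,g'$,*

$$D(T_{g'}u,g)\le D(u,g)-\theta\min\{D(u,g),\delta(g)\}+\alpha\|B'\|\|g'-g\| .$$

*Proof.* The points $T_{g'}u$ and $T_gu$ differ only in $\lambda$, by at most the last term. So we may take $g'=g$. Let $u^*$ be a point of $\mathcal U^*(g)$ nearest to $u$ in $\|\cdot\|_S$.

If $D(u,g)\le\delta(g)$, Lemma 1 with $u'=u^*$ and Lemma 3(1) give

$$D(T_gu,g)^2\le(1-\gamma/C^2)D(u,g)^2,$$

where we may take $C\ge1$. Set $1-\theta=(1-\gamma/C^2)^{1/2}$.

Otherwise, choose $u'$ on the segment from $u^*$ to $u$ with $\|u'-u^*\|_S=\delta(g)$. Lemma 1 and the first case give

$$D(T_gu,g)\le\|u-u'\|_S+D(T_gu',g)\le D(u,g)-\delta(g)+(1-\theta)\delta(g).\qquad\square$$

### 4.2 Error of online tracking

Lemma 4 is weak when $g$ is very close to a wall without lying on it. The next lemma moves the reference point onto the nearby walls.

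**Lemma 5.** *For every $R\ge1$ there is $C_R$ with the following property. For every $g$ and every $\epsilon\in(0,1/C_R]$, there exist $g^\circ$ and $\rho\in[\epsilon,C_R\epsilon]$ such that*

$$\|g^\circ-g\|\le\rho,\qquad \delta(g^\circ)\ge R\rho .$$

*Proof.* Let $V$ be $\mathbb R^p$ or a nonempty intersection of walls, and let $W\not\supset V$ be a wall. If $V\cap W=\emptyset$, then $\operatorname{dist}(\cdot,W)$ is a positive constant on $V$. Otherwise it is proportional on $V$ to $\operatorname{dist}(\cdot,V\cap W)$. There are finitely many such pairs, so some $C_0\ge1$ satisfies

$$\min\{1,\operatorname{dist}(g,V\cap W)\}\le C_0\operatorname{dist}(g,W)\quad\text{for all }g\in V. \tag{7}$$

Put $\rho_i=(1+C_0R)^i\epsilon$ and $C_R=(1+C_0R)^{p+1}$. Start from $g^0=g$ and $V_0=\mathbb R^p$.

Suppose $g^i\in V_i$, $\dim V_i=p-i$ and $\|g^i-g\|\le\rho_i$. If $\delta(g^i)\ge R\rho_i$, stop. Otherwise, since $C_0R\rho_i<1$, some wall $W$ not containing $g^i$ is within $R\rho_i$ of it. By (7), the set $V_{i+1}=V_i\cap W$ contains a point $g^{i+1}$ within $C_0R\rho_i$ of $g^i$. Then $\|g^{i+1}-g\|\le\rho_{i+1}$, and the dimension has dropped by one. The process therefore stops at some $i\le p$. □

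**Theorem 1.** *Suppose A1 and A2 hold. There are constants $R$ and $C$ with the following property. Let $(\hat g_s)$ be any sequence, let $u_0\in\mathcal U$ and $u_{s+1}=T_{\hat g_s}u_s$, and let $1\le k\le t$. Put*

$$\epsilon=\frac1k+\max_{1\le j\le k}\|\hat g_{t-j}-\hat g_t\| .$$

*Then*

$$\|x_t-x^*(\hat g_t)\|\le C\epsilon. \tag{8}$$

*If in addition $\delta(\hat g_t)\ge R\epsilon$, then*

$$D(u_t,\hat g_t)\le(1-\theta)^{\lfloor k/2\rfloor}+C\sum_{j=1}^k(1-\theta)^{j-1}\|\hat g_{t-j}-\hat g_t\|. \tag{9}$$

*Proof.* Let $\bar D$ be the diameter of $\mathcal U$ in $\|\cdot\|_S$, and set $R=\max\{1,4\alpha\|B'\|/\theta,4\bar D/\theta\}$.

Suppose $g^\circ$ and $\rho\ge\epsilon$ satisfy $\|g^\circ-\hat g_t\|\le\rho$ and $\delta(g^\circ)\ge R\rho$. Write $D_s=D(u_s,g^\circ)$. For $t-k\le s<t$ we have $\|\hat g_s-g^\circ\|\le2\rho$, so Lemma 4 gives

$$D_{s+1}\le D_s-\theta\min\{D_s,R\rho\}+\tfrac12\theta R\rho\le\max\{R\rho,\ D_s-\tfrac12\theta R\rho\}.$$

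Since $\frac12\theta R\rho\ge2\bar D/k$ and $D_{t-k}\le\bar D$, it follows that

$$D_s\le R\rho\quad\text{for }t-\lfloor k/2\rfloor\le s\le t. \tag{10}$$

If $\epsilon>1/C_R$, then (8) holds because $\mathcal X$ is bounded. Otherwise, take $g^\circ$ and $\rho$ from Lemma 5 applied to $\hat g_t$. By (10) and Lemma 3(3),

$$\|x_t-x^*(\hat g_t)\|\le\|x_t-x^*(g^\circ)\|+\|x^*(g^\circ)-x^*(\hat g_t)\|\le C\rho\le C\epsilon .$$

For (9), take $g^\circ=\hat g_t$ and $\rho=\epsilon$. On the range in (10) we have $D_s\le\delta(\hat g_t)\le1$. There Lemma 4 reads $D_{s+1}\le(1-\theta)D_s+\alpha\|B'\|\|\hat g_s-\hat g_t\|$, and iterating gives (9). □

We next average over a Gaussian input. As in smoothed analysis [19], anti-concentration makes near-degenerate instances rare. Here the size of the near-degenerate region is itself random and correlated with the input, so the two must first be decoupled.

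**Theorem 2.** *Suppose A1 and A2 hold, $u_0\in\mathcal U$ and $u_{s+1}=T_{\hat g_s}u_s$. Let $1\le\tau\le t$, $0<\sigma\le1$ and $\varsigma>0$. Suppose $(\hat g_s)_{t-\tau\le s\le t}$ is jointly Gaussian, with*

$$\mathbb E\|\hat g_s-\hat g_{s'}\|^2\le2\sigma^2|s-s'|,\qquad \operatorname{Cov}(\hat g_t)\succeq\varsigma^2I. \tag{11}$$

*Then, for every $q\ge1$,*

$$\mathbb E\|x_t-x^*(\hat g_t)\|^q\le C_q\Big(\tau^{-q}+\sigma^q+\sigma^{2q/3}\min\{1,\sigma^{2/3}/\varsigma\}\Big), \tag{12}$$

$$\mathbb E\,D(u_t,\hat g_t)\le C\Big(\tau^{-1}+\sigma+\min\{1,(\tau^{-1}+\sigma^{2/3})/\varsigma\}\Big). \tag{13}$$

*Proof.* Apply Theorem 1 with $k=\min\{\tau,\lceil\sigma^{-2/3}\rceil\}$, and put

$$\bar\epsilon=1/k+\sigma\sqrt k\le3(\tau^{-1}+\sigma^{2/3}).$$

*Step 1: moments of $\epsilon$.* By the binary expansion of $j$, the vector $\hat g_{t-j}-\hat g_t$ is a sum of increments over aligned dyadic blocks of distinct lengths. The window contains at most $k2^{-i}$ such blocks of length $2^i$. Each block increment is Gaussian, so its $L^r$ norm is at most $C_r\sigma2^{i/2}$. For $r\ge4$,

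$$\Big\|\max_{j\le k}\|\hat g_{t-j}-\hat g_t\|\Big\|_r\le C_r\sum_{2^i\le k}(k2^{-i})^{1/r}\sigma2^{i/2}\le C_r\sigma\sqrt k. \tag{14}$$

Hence $\mathbb E\epsilon^r\le C_r\bar\epsilon^{\,r}$ for every $r\ge0$.

*Step 2: one wall.* The signed distance from $\hat g_t$ to a wall $W$ has the form $a_W+\varsigma_WZ$, where $Z$ is standard normal and $\varsigma_W\ge\varsigma$. Write $\hat g_s=\hat g_s^\perp+w_sZ$ with $w_s=\mathbb E[Z\hat g_s]$. The Gaussian process $\hat g^\perp$ is independent of $Z$, and

$$\mathbb E\|\hat g_s^\perp-\hat g_{s'}^\perp\|^2+\|w_s-w_{s'}\|^2=\mathbb E\|\hat g_s-\hat g_{s'}\|^2 .$$

Thus (14) also holds for $\hat g^\perp$, and

$$\epsilon\le(1+|Z|)\epsilon^\perp,\qquad \epsilon^\perp:=2\bar\epsilon+\max_{j\le k}\|\hat g^\perp_{t-j}-\hat g_t^\perp\| .$$

Condition on $\epsilon^\perp$. On the event $i\le|Z|<i+1$, the inequality $\operatorname{dist}(\hat g_t,W)\le R\epsilon$ confines $Z$ to an interval of length at most $2R(i+2)\epsilon^\perp/\varsigma$. On that event the density of $Z$ is at most $e^{-i^2/2}$. So, for $r\ge0$,

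$$\mathbb E\big[\epsilon^r\mathbf 1\{\operatorname{dist}(\hat g_t,W)\le R\epsilon\}\big]\le\frac{2R}{\varsigma}\,\mathbb E(\epsilon^\perp)^{r+1}\sum_{i\ge0}(i+2)^{r+1}e^{-i^2/2}\le\frac{C_r\bar\epsilon^{\,r+1}}{\varsigma}.$$

*Step 3: all walls.* Let $\mathcal B=\{\delta(\hat g_t)<R\epsilon\}$. On $\mathcal B$, either $R\epsilon>1$ or some wall is within $R\epsilon$ of $\hat g_t$. Also $\epsilon^r\mathbf 1\{R\epsilon>1\}\le R^{r+2}\epsilon^{2r+2}$. Steps 1 and 2 therefore give

$$\mathbb E[\epsilon^r\mathbf 1_{\mathcal B}]\le C_r\big(\bar\epsilon^{\,2r+2}+\bar\epsilon^{\,r}\min\{1,\bar\epsilon/\varsigma\}\big). \tag{15}$$

*Step 4: conclusion.* Outside $\mathcal B$, inequality (9) holds. By Minkowski's inequality, its right side has $L^q$ norm at most $C_q(k^{-3/2}+\sigma)\le C_q(\tau^{-1}+\sigma)$. Recall also that $\|x_t-x^*(\hat g_t)\|\le2D(u_t,\hat g_t)$.

For (12), use (8) and (15) with $r=q$ on $\mathcal B$. We have $\bar\epsilon^{\,2q+2}\le C_q(\tau^{-q}+\sigma^q)$. The other term in (15) is at most $C_q\tau^{-q}$ if $\tau^{-1}\ge\sigma^{2/3}$, and at most $C_q\sigma^{2q/3}\min\{1,\sigma^{2/3}/\varsigma\}$ otherwise.

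For (13), use $D\le\bar D$ and (15) with $r=0$ on $\mathcal B$, together with $\bar\epsilon^{\,2}\le C(\tau^{-1}+\sigma)$. □

### 4.3 Main result

Define

$$\pi_t=\min\{1,\kappa\sigma^{-1/3}t^{-1/2}\},\qquad \mathrm{MMSE}_t=\mathbb E\big\|x^*(g_t)-\mathbb E[x^*(g_t)\mid\mathcal Y_t]\big\|^2 .$$

The second quantity is the least mean-square error of any estimator that knows the whole game and all measurements through time $t$.

**Theorem 3.** *Suppose A1–A3 hold, $\sigma\le1$ and $t\ge\max\{1,2t_0\}$. Algorithm 1 satisfies, for every $q\ge1$,*

$$\|x_t-x^*(g_t)\|_q\le C_q\Big(\frac1t+\sigma^{2/3}\pi_t^{1/q}+\sigma+\zeta_t\Big), \tag{16}$$

$$\mathbb E\operatorname{dist}(u_t,\mathcal U^*(g_t))\le C\Big(\pi_t+\sigma+\zeta_t+\frac{\kappa\zeta_t}{\sigma\sqrt t}\Big). \tag{17}$$

*If $F$ is affine, as in [1], then also*

$$\mathbb E\|x_t-x^*(g_t)\|^2\le\mathrm{MMSE}_t+C\Big(\frac1{t^2}+\sigma^{4/3}\pi_t+\sigma^2+\frac{\kappa\zeta_t^3}{\sigma\sqrt t}\Big). \tag{18}$$

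*The constants are independent of $t$, $u_0$, $\hat g_0$, $P_0$, $H$, $\Sigma_y$ and $\Sigma_z$.*

*Proof.* After time $t_0$, the increments of $\hat g$ are independent and centered, with covariance between $\frac12\Sigma_z$ and $\frac32\Sigma_z$. So (11) holds with

$$\tau=t-t_0\ge t/2,\qquad \varsigma=\sigma\sqrt t/(2\kappa).$$

Lemma 3(3) gives $\|x^*(g_t)-x^*(\hat g_t)\|_q\le C_q\zeta_t$. Together with (12), this proves (16).

For (17), note that $\pi_t\ge t^{-1/2}$, and that $\pi_t=1$ when $t\le\sigma^{-2/3}$. Hence (13) gives $\mathbb ED(u_t,\hat g_t)\le C(\pi_t+\sigma)$. Since $e_t$ is independent of $\hat g_t$, every hyperplane $W$ satisfies

$$\mathbb P\big(\operatorname{dist}(\hat g_t,W)\le\|e_t\|\ \big|\ e_t\big)\le\|e_t\|/\varsigma. \tag{19}$$

Thus $\|e_t\|\ge\delta_0(\hat g_t)$ has probability at most $\zeta_t+|\mathcal W|\zeta_t/\varsigma$. Use $D\le\bar D$ on this event and Lemma 3(2) on its complement. This proves (17).

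For (18), let $x_t^{\rm B}=\mathbb E[x^*(g_t)\mid\mathcal Y_t]$. Since $x_t$ is $\mathcal Y_t$-measurable,

$$\mathbb E\|x_t-x^*(g_t)\|^2=\mathrm{MMSE}_t+\mathbb E\|x_t-x_t^{\rm B}\|^2 .$$

In view of (12), it suffices to show that $\mathbb E\|x_t^{\rm B}-x^*(\hat g_t)\|^2\le C\zeta_t^3/\varsigma$. By the symmetry of $e_t$,

$$x_t^{\rm B}-x^*(\hat g_t)=\tfrac12\,\mathbb E\big[x^*(\hat g_t+e_t)+x^*(\hat g_t-e_t)-2x^*(\hat g_t)\ \big|\ \mathcal Y_t\big].$$

When $F$ is affine, $T_gu$ is piecewise affine in $(u,g)$. The graph of $x^*$ is then a finite union of convex polyhedra, so $x^*$ is affine on each of finitely many polyhedra covering $\mathbb R^p$. The second difference above vanishes unless one of their bounding hyperplanes is within $\|e_t\|$ of $\hat g_t$. Its norm is always at most $C\|e_t\|$. Jensen's inequality and (19) give the bound $C\,\mathbb E\|e_t\|^3/\varsigma\le C\zeta_t^3/\varsigma$. □

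**Remark 1.** Inequality (17) bounds the primal-dual error studied in [1, Theorem 3], with no term like (1). For the trades, (16) gives

$$\mathbb E\|x_t-x^*(g_t)\|\le C(\sigma+\zeta_t)\qquad\text{for }t\ge\max\{2t_0,\kappa^2\sigma^{-4/3}\}.$$

For fixed $\kappa$, the disturbance has moved only by order $\sigma^{1/3}$ after $\sigma^{-4/3}$ slots. So the improvement occurs well before the random walk leaves the operating region. The transient is $1/t$, whereas that of [1] is geometric toward a biased point. Theorem 4 shows that $1/t$ is the true worst case for Algorithm 1.

**Remark 2.** Theorem 2 also covers mean-reverting Gaussian inputs. If (11) holds for all times with a fixed $\varsigma$, then

$$\limsup_{t\to\infty}\mathbb E\|x_t-x^*(\hat g_t)\|^2\le C(1+1/\varsigma)\sigma^2 .$$

## 5 Illustrative example

### 5.1 Settings

Take the market of [1] with $n=m=p=1$ and

$$\mathcal X=[0,1],\quad c_1=a=\tfrac14,\quad d_1=0,\quad p^0=2,\quad B'=B''=h=H=1 .$$

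Then $F(x)=x-2$, and the network constraint is $x+g\le1$. The choices $\alpha=1/5$ and $\bar\lambda=2$ satisfy A2. For $g<0$ the multiplier is $0$. For $0<g\le1$ we have $x^*(g)=1-g$, and every multiplier exceeds $1$.

Let $0<\sigma,\zeta\le1/32$, and take $\Sigma_z=\sigma^2$, $P_0=\zeta^2$ and $\Sigma_y=\zeta^2(\zeta^2+\sigma^2)/\sigma^2$. Then $P_t=\zeta^2$ for all $t$, so $t_0=0$ and $\kappa=1$. The estimate $\hat g_t$ is a Gaussian random walk with step variance $\sigma^2$.

### 5.2 Results

**Theorem 4.** *In this market, for every $q\ge1$ there is $c>0$, depending only on $q$, such that the following hold.*

1. *Let $\hat g_0=1/2$ and $1\le t\le\sigma^{-2}$. Every algorithm that chooses $x_t$ from $y_1,\dots,y_{t-1}$ has $\|x_t-x^*(g_t)\|_q\ge c(\sigma+\zeta)$.*
2. *For every $t\ge1$ there are $u_0$ and $\hat g_0$ for which Algorithm 1 has*

$$\|x_t-x^*(g_t)\|_q\ge c\big(t^{-1}+\sigma^{2/3}\pi_t^{1/q}\big),\qquad \mathbb E\operatorname{dist}(u_t,\mathcal U^*(g_t))\ge c\,\pi_t .$$

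*These bounds remain true if errors are counted only when the constraint is feasible. In particular, for $1\le t\le\sigma^{-2}$, the worst case over initial conditions matches (16) up to a constant factor.*

*Proof.* For part 1, put $\varsigma^2=\sigma^2+\zeta^2$, so that $\varsigma\le1/8$. Since $t\le\sigma^{-2}$, the event $\hat g_{t-1}\in[1/4,3/4]$ has probability bounded below. Given the past measurements, $g_t-\hat g_{t-1}$ is $\mathcal N(0,\varsigma^2)$. It falls in each of $[\varsigma,2\varsigma]$ and $[-2\varsigma,-\varsigma]$ with probability above $0.13$. On the event above, both cases have $g_t\in[0,1]$ and $x^*(g_t)=1-g_t$. Whatever $x_t$ is, the error is at least $\varsigma$ throughout one of the two cases. This proves part 1.

For part 2, the update (4) and $x_s\le1$ give

$$\lambda_{s+1}\le[\lambda_s+\hat g_s/5]_+,\qquad x_{s+1}\ge\min\{1,x_s+\tfrac1{10}\}\ \text{ if }\lambda_s\le\tfrac12. \tag{20}$$

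For a number $\rho\in(0,1/2]$ chosen below, consider the event

$$\mathcal E=\{x_t=1,\ \lambda_t\le\tfrac12,\ \rho/2\le\hat g_t\le\rho\}.$$

Independently of $\mathcal E$, the error $e_t$ lies in $[0,1/2]$ with probability at least $1/4$. When both events occur, the constraint is feasible, the trade error is at least $\rho/2$, and the price error is at least $1/2$. It remains to bound $\mathbb P(\mathcal E)$ from below.

Put $k=\lceil\sigma^{-2/3}\rceil$, so that $k\ge10$ and $1\le\sigma k^{3/2}\le2$. Let $\Gamma$ be a standard Brownian motion.

*Case $t<3k$.* Take $\rho=1/(2t)$, $u_0=(1,0)$ and $\hat g_0=3\rho/4$. If $|\hat g_s-\hat g_0|\le\rho/4$ for all $s\le t$, then (20) gives $\lambda_s\le1/10$ and $x_s=1$ throughout. Therefore

$$\mathbb P(\mathcal E)\ge\mathbb P\Big(\sup_{[0,1]}|\Gamma|\le\frac1{8\sigma t^{3/2}}\Big),$$

which is bounded below because $\sigma t^{3/2}\le2\cdot3^{3/2}$. Since $1/t\ge c\sigma^{2/3}$ in this case, both bounds follow.

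*Case $t\ge3k$.* Take $\rho=1/k$, $\hat g_0=0$ and any $u_0\in\mathcal U$. Let $\psi$ be piecewise linear on $[0,3]$, with values $0,-11,-11,3/4$ at $0,1,2,3$. Suppose that

$$|k\hat g_{t-3k+j}-\psi(j/k)|\le\tfrac14\quad\text{for }0\le j\le3k. \tag{21}$$

During the middle $k$ slots we have $\hat g_s\le-10/k$, so $\lambda_{t-k}=0$ by (20). During the last $k$ slots we have $\hat g_s\le1/k$, so $\lambda_s\le1/5$, and then $x_t=1$ because $k\ge10$. Also $\hat g_t\in[\rho/2,\rho]$. Thus (21) implies $\mathcal E$.

By independence of the increments,

$$\mathbb P(\mathcal E)\ge\mathbb P\big(|k\hat g_{t-3k}|\le\tfrac18\big)\ \mathbb P\Big(\sup_{[0,3]}|\sigma k^{3/2}\Gamma-\psi|\le\tfrac18\Big).$$

The first factor is at least $c\min\{1,1/(k\sigma\sqrt t)\}\ge c\pi_t$. The second is bounded below uniformly in $\sigma k^{3/2}\in[1,2]$, by the Cameron–Martin formula and the positivity of Brownian small-ball probabilities. Finally, $\sigma^{2/3}\pi_t^{1/q}\ge\sigma^{1/3}t^{-1/2}\ge1/t$ in this case. Both bounds follow. □

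**Remark 3.** In this market, take $\hat g_0=1/2$ and $t=\lfloor\sigma^{-2}\rfloor$. The proof of part 1, conditioned on $\mathcal Y_t$, gives $\mathrm{MMSE}_t\ge c\zeta^2$. The excess in (18) is $O(\sigma^2+\zeta^3)$. Hence the ratio of the mean-square error of Algorithm 1 to the Bayes optimum tends to $1$ as $\zeta\to0$ and $\sigma/\zeta\to0$.

## 6 Conclusion

For strongly monotone Lipschitz games with box and affine constraints, the measurement-feedback loop of [1] needs no regularizer once its prices are suitably capped. Under nondegenerate Gaussian random-walk drift, jumps of the multipliers add a term of order $\min\{\sigma^{2/3},\kappa\sigma^{1/3}t^{-1/2}\}$ to the mean trade error. When that term has decayed, the error is of the order of the drift step plus the filter error. Both orders are attained in a one-prosumer market.

We have not optimized the dependence of the constants on the network. That question, and the extension to nonlinear network equations, remain open.
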